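# Error Propagation in Sequential Quantile Generators: Minimax Rates for Portfolio Credit Risk with Complements and Substitutes

Claude

*Autonomous unpublished manuscript*

## Abstract

A loan to an e-commerce seller is often repaid from the sales of several interdependent products. Quantile-based generative models can simulate these sales one product at a time, but their errors may accumulate. We determine how fast. We assume that the conditional quantiles of each of $d$ products are linear in $p$ basis functions that are affine in the earlier sales, and that the sellers to be financed overlap the $n$ training records with a constant $\kappa$. No density, tail, moment or stability condition is imposed. The error is the largest mistake in default probability over all portfolios and loan levels, averaged over sellers. For large $d$, $p\ge2$ and $\kappa\ge16$, the worst-case minimax error is, up to logarithmic factors, $\min\{1,d^{3/4}\sqrt{\kappa p/n}\}$ when products may be substitutes and $\min\{1,\sqrt{d\kappa p/n}\}$ when they are complements. The main tool is a composition inequality, valid for any true sales law and any generator that is affine in its earlier outputs. The lower bound with exponent $3/4$ concerns sellers whose covariates lie between those seen in training. We do not claim that the estimator attaining these rates is computationally efficient.

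## 1. Introduction

In logistics-led supply chain finance, a seller pledges inventory and repays the loan from future sales. The lender therefore needs the distribution of sales given the seller's characteristics. Zhang, Hong and Yan (2025) estimate it by quantile-regression-based generative metamodeling (QRGMM; Hong et al., 2023). For one product, under a linear quantile model with density conditions, they prove that the resulting risk measures converge uniformly over loan levels. They also obtain a rate in the central part of the distribution.

Most sellers carry many products. The natural extension generates them in turn, regressing each product on the covariates and on the sales already generated. This scheme goes back to Rosenblatt (1952). It underlies quantile autoregression (Koenker and Xiao, 2006), the multivariate method of Wei (2008), and the multivariate QRGMM of Hong et al. (2023). Zhang et al. (2025) warn that it may propagate errors in high dimension, and they leave portfolios of complementary and substitutable products for future work. Schmidt-Hieber and Zamolodtchikov (2024) find minimax rates for univariate quantile generators and also leave the multivariate case open.

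The difficulty is that each regression is trained on true histories and then run on generated ones. Two kinds of tools address this mismatch. Wasserstein arguments multiply one-step errors by Lipschitz constants (Pflug and Pichler, 2014). Their bounds can grow exponentially in $d$, and they control default probabilities only when densities are bounded. Imitation learning theory works with total variation or Hellinger distance (Ross and Bagnell, 2010; Foster et al., 2024), and now covers misspecified models as well (Rohatgi et al., 2025; Jiang et al., 2026). But accurate quantiles give no control of these distances: the generated law may be singular with respect to the true one. We know of no earlier sharp account of error propagation for quantile generators.

Our approach starts from a simple observation. If the generator is affine in its earlier outputs, then the direction in which one product moves the portfolio revenue depends only on the noise of the *later* products. One-step errors can therefore be absorbed by a change of measure built backward in time.

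The paper makes three contributions.

- We prove a composition inequality for affine generators (Theorem 2). It involves only errors on true histories and allows explosive dynamics. For generators without quantile crossing, it shows that uniform one-step errors in distance to default add in quadrature, with the sharp constant one.
- We show that a root-mean-square error in quantile level grows, up to a logarithm, by at most $d^{3/4}$ for affine generators and by at most $d^{1/2}$ for generators that are nondecreasing in earlier sales (Theorem 3).
- We show that both exponents are minimax optimal in the linear quantile model with overlap (Theorem 1). For fixed $p\ge2$ and $\kappa\ge16$, and up to logarithms, a small fixed error takes $d$ records with complements and, in the worst case, $d^{3/2}$ records with substitutes.

Section 2 formulates portfolio risk, and Section 3 gives the assumptions and the generator. Section 4 states the main theorem and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes. The letters $c$, $C$ and $d_0$ denote positive absolute constants; $c$ and $C$ may change from line to line.

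## 2. Portfolio Financing Model and Functional Risk Formulation

A seller with covariates $\mathbf x$ has random sales $\mathbf Y=(Y_1,\dots,Y_d)$. The index may also stand for a period, or for a product in a period. A portfolio is a vector $\mathbf r\ge0$ of net unit revenues, with zeros for products that are not pledged. The default probability at loan level $l$ is

$$
\mathrm{PD}(l,\mathbf r\mid\mathbf x)=\mathbb P\{\mathbf r^\top\mathbf Y<l\mid \mathbf X=\mathbf x\}.
$$

The lender has $n$ independent records of $(\mathbf X,\mathbf Y)$, with $\mathbf X\sim\mu$. The sellers to be financed have covariate law $\mu^*$, which may be a point mass. The conditional law of sales is the same in both populations. We write $\mathbb P^*$ and $\mathbb E^*$ when $\mathbf X\sim\mu^*$. The error of an estimate $\widehat{\mathrm{PD}}$ is

$$
\Delta=\int\sup_{\mathbf r\ge0,\ l\in\mathbb R}\big|\widehat{\mathrm{PD}}(l,\mathbf r\mid\mathbf x)-\mathrm{PD}(l,\mathbf r\mid\mathbf x)\big|\,\mu^*(d\mathbf x).
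$$

Because the supremum is inside the integral, the lender may choose the portfolio and the loan separately for each seller after fitting the model. If each choice has $\widehat{\mathrm{PD}}\le\alpha$, the true average default probability is at most $\alpha+\Delta$.

The same error controls other risk measures. A function $\varphi$ of bounded variation is, up to a constant, a signed mixture of indicators of half-lines. Hence the average error in $\mathbb E[\varphi(\mathbf r^\top\mathbf Y)\mid\mathbf x]$ is at most $\Delta$ times the total variation of $\varphi$. For the expected loss, $\varphi(y)=(l-y^+)^+$ has variation $l$.

## 3. Constructing a Sequential Generative Model for Joint Sales

### 3.1 Problem formulation

Let $H_k=(\mathbf X,Y_1,\dots,Y_{k-1})$ be the history before product $k$, and let $F_k(\cdot\mid H_k)$ be the conditional distribution function of $Y_k$.

**Assumption 1 (linear quantiles).** For each $k$, a known basis $\mathbf b_k(\mathbf x,y_{<k})\in\mathbb R^p$ is affine in $y_{<k}$ for every $\mathbf x$. With $Z_k=\mathbf b_k(H_k)$, almost surely in both populations,

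$$
F_k^{-1}(\tau\mid H_k)=\boldsymbol\beta_k(\tau)^\top Z_k\qquad\text{for all }\tau\in(0,1).
$$

The basis may be nonlinear in $\mathbf x$ and may contain products of covariates with earlier sales. The curves $\boldsymbol\beta_k$ need not be continuous, so sales may have atoms.

**Assumption 2 (overlap).** There is $\kappa\ge1$ such that, for every $k$ and every closed convex cone $\mathcal K\subset\mathbb R^p$ containing $0$,

$$
\mathbb P^*\{Z_k\notin\mathcal K\}\le\kappa\,\mathbb P\{Z_k\notin\mathcal K\}.
$$

This holds if $d\mu^*/d\mu\le\kappa$, and with $\kappa=1$ if $\mu^*=\mu$. It also covers new sellers. Suppose that the bases are jointly affine in $(\mathbf x,y_{<k})$, that $\mu^*$ is the point mass at $\mathbf x^*$, and that every closed half-space containing $\mathbf x^*$ has $\mu$-mass at least $1/\kappa$. Fix the quantile levels that drive the recursion. Then $Z_k$ is affine in $\mathbf x$, so the set of $\mathbf x$ with $Z_k\in\mathcal K$ is closed and convex. If this set misses $\mathbf x^*$, it misses a closed half-space containing $\mathbf x^*$. Averaging over the levels gives Assumption 2.

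**Assumption 3 (complements).** For all $k$, $\tau$ and $\mathbf x$, the function $\boldsymbol\beta_k(\tau)^\top\mathbf b_k(\mathbf x,\cdot)$ is nondecreasing in each earlier sale.

When Assumption 3 is not imposed, we say that substitutes are allowed.

A *sequential generator* draws independent variables $\omega_1,\dots,\omega_d$ from a law $\nu$ and sets

$$
\hat Y_k=\hat Q_k(\omega_k\mid\mathbf x,\hat Y_1,\dots,\hat Y_{k-1}).
$$

It is *affine* if each $\hat Q_k(\omega\mid\mathbf x,\cdot)$ is affine, and *monotone* if each is nondecreasing in every earlier sale. Neither property requires monotonicity in $\omega$. We take $\widehat{\mathrm{PD}}$ to be the default probability of $\hat{\mathbf Y}$, ignoring Monte Carlo error.

### 3.2 The algorithm

We make two changes to sequential QRGMM. The first is an arcsine scale for quantile levels. Put

$$
T(\omega)=\sin^2(\pi\omega/2),\qquad0\le\omega\le1,
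$$

and let $\nu$ have density $T'(\omega)=\frac\pi2\sin\pi\omega$. Then $T(\omega)$ is uniform when $\omega\sim\nu$.

The second change is to fit quantiles by counting observations, in the spirit of regression depth (Rousseeuw and Hubert, 1999). We break ties as in the distributional transform (Rüschendorf, 2009). Attach an independent uniform variable $V$ to each observed sale, and order the pairs $\tilde Y=(Y,V)$ lexicographically.

Call $A:\mathbb R^p\to[0,1]$ a *flag function* if each nonempty set $\{A\ge s\}$ is a linear subspace. Let $\mathcal G$ be the class of pair-valued functions

$$
g(z)=\Big(\boldsymbol\beta^\top z,\ \frac{A(z)}{A(z)+B(z)}\Big),
$$

where $A$ and $B$ are flag functions and $0/0=0$. The second coordinate serves only to split ties. Let $\mathcal R$ be the class of regions $\{z:g_1(z)\le g_2(z),\ g_3(z)\le g_4(z)\}$ with $g_i\in\mathcal G\cup\{\pm\infty\}$. Write $\mathbb P_n$ for the empirical measure, and set $\epsilon^2=C_0\,p\log n/n$ for a sufficiently large absolute constant $C_0$.

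**Algorithm 1.**

*Offline stage.* Take $m=2^L\in[\sqrt n,2\sqrt n)$ and $\tau_j=T(j/m)$. For each product $k$, put $\hat g_0=-\infty$ and $\hat g_m=+\infty$. Find $\hat g_1,\dots,\hat g_{m-1}\in\mathcal G$ that are nondecreasing in the index at every observed $Z_k$ and satisfy

$$
\Big|\sqrt{\mathbb P_n\{Z_k\in R,\ \hat g_i(Z_k)<\tilde Y_k\le\hat g_j(Z_k)\}}-\sqrt{(\tau_j-\tau_i)\,\mathbb P_n\{Z_k\in R\}}\Big|\le2\epsilon\tag{1}
$$

for all $0\le i<j\le m$ and all $R\in\mathcal R$. Keep their linear parts $\hat{\boldsymbol\beta}_{k,j}$. For complements, also require each $\hat{\boldsymbol\beta}_{k,j}^\top\mathbf b_k(\mathbf x,\cdot)$ to be nondecreasing. If there is no solution, set the coefficients to zero.

*Online stage.* Let $\hat Q_k(\cdot\mid h)$ interpolate the points $(j/m,\hat{\boldsymbol\beta}_{k,j}^\top\mathbf b_k(h))$, $1\le j<m$, linearly, and extend it as a constant on the two end cells. Generate the products in turn with $\omega_k\sim\nu$.

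The resulting generator is affine. With the additional constraint it is also monotone.

## 4. Analysis of Portfolio Risk Measures Estimation

**Theorem 1.** *Let $n,p\ge2$.*

*(a) Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\mathbb E\Delta\le C\,d^{3/4}\sqrt{\frac{\kappa p}{n}}\,\log^4n .
$$

*If Assumption 3 also holds and is imposed in the algorithm, then $d^{3/4}$ can be replaced by $d^{1/2}$.*

*(b) Let $d\ge d_0$ and $\kappa\ge16$. There are bases and laws $\mu,\mu^*$ for which every estimator satisfies*

$$
\sup\mathbb E\Delta\ge c\,\min\Big\{1,\ d^{3/4}\sqrt{\frac{\kappa p}{n\log d}}\Big\}.
$$

*The supremum is over coefficient curves satisfying Assumptions 1 and 2.*

*(c) Let $d\ge d_0$ and $\kappa\ge1$. There are bases and laws $\mu,\mu^*$ for which every estimator satisfies $\sup\mathbb E\Delta\ge c\min\{1,\sqrt{d\kappa p/n}\}$. The supremum is over coefficient curves satisfying Assumptions 1–3.*

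The error has two sources: the error of each fitted step, and its propagation through later steps. We treat propagation first. Theorems 2 and 3 do not use Assumptions 1–3 and do not depend on how the generator was trained. They apply, for example, to pinball-trained networks whose output is affine in earlier sales.

### 4.1 A composition inequality

In this subsection $\mathbf x$ is fixed, all probabilities are conditional on $\mathbf X=\mathbf x$, and the noise law $\nu$ is arbitrary. Given two other laws $\nu_k^-$ and $\nu_k^+$, let $\hat F_k^\pm(\cdot\mid h)$ be the distribution function of $\hat Q_k(\omega\mid h)$ under $\omega\sim\nu_k^\pm$. One should think of $\nu_k^-$ as lowering the generated sale and of $\nu_k^+$ as raising it.

**Theorem 2.** *Let $\mathbf Y$ have any law and let the generator be affine. Suppose that, almost surely, for all $k$ and $y$,*

$$
\hat F_k^+(y\mid H_k)-\delta_k(H_k)\le F_k(y\mid H_k)\le\hat F_k^-(y\mid H_k)+\delta_k(H_k),\tag{2}
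$$

*where $\delta_k\ge0$. Then, for all $\mathbf r\in\mathbb R^d$ and $l\in\mathbb R$,*

$$
\big|\widehat{\mathrm{PD}}-\mathrm{PD}\big|\le\Big(\frac12\sum_{k=1}^d\max_\pm\mathrm{KL}(\nu_k^\pm\,\|\,\nu)\Big)^{1/2}+\sum_{k=1}^d\mathbb E\,\delta_k(H_k).\tag{3}
$$

*If $\nu=N(0,1)$, $\nu_k^\pm=N(\pm t_k,1)$ and $\delta_k=0$, then the two probabilities are both zero, are both one, or satisfy*

$$
\big|\Phi^{-1}(\widehat{\mathrm{PD}})-\Phi^{-1}(\mathrm{PD})\big|\le(t_1^2+\dots+t_d^2)^{1/2}.\tag{4}
$$

*Proof.* Let $R_k(y_{\le k},\omega_{>k})$ be the revenue obtained by fixing the first $k$ sales at $y_{\le k}$ and generating the rest from $\omega_{>k}$. This function is affine in $y_{\le k}$. The coefficient $c_k(\omega_{>k})$ of $y_k$ therefore depends on none of the sales.

Independently of $\mathbf Y$, draw $\omega_d',\omega_{d-1}',\dots,\omega_1'$ in this order. Take $\omega_k'$ from $\nu_k^-$ if $c_k(\omega'_{>k})\ge0$, and from $\nu_k^+$ otherwise. Put

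$$
p_k=\mathbb P\{R_k(Y_{\le k},\omega'_{>k})<l\},
$$

so that $p_d=\mathrm{PD}$.

Condition on $Y_{<k}$ and $\omega'_{>k}$. The events defining $p_k$ and $p_{k-1}$ say that $Y_k$ and $\hat Q_k(\omega_k'\mid H_k)$, respectively, lie in one and the same set. If $c_k>0$, this set is a lower half-line and $\omega_k'\sim\nu_k^-$, so the right inequality in (2) applies. If $c_k<0$, it is an upper half-line and $\omega_k'\sim\nu_k^+$, so the left inequality applies. If $c_k=0$, it is empty or the whole line. In every case $p_k\le p_{k-1}+\mathbb E\,\delta_k$. Hence

$$
\mathrm{PD}\le\mathbb P\{\omega'\in E\}+\sum_k\mathbb E\,\delta_k,\qquad E=\{\omega:R_0(\omega)<l\},\tag{5}
$$

and $\nu^{\otimes d}(E)=\widehat{\mathrm{PD}}$.

Apply the chain rule for relative entropy in reverse order. It bounds the divergence of the law of $\omega'$ from $\nu^{\otimes d}$ by $\sum_k\max_\pm\mathrm{KL}(\nu_k^\pm\|\nu)$. Pinsker's inequality gives one side of (3). The argument is unchanged for closed half-spaces, and applying it to $\{-\mathbf r^\top\mathbf Y\le-l\}$ gives the other side.

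In the Gaussian case, $\omega'$ has density $\exp(S-\|t\|^2/2)$ relative to $\nu^{\otimes d}$. Here $S=\sum_ks_kt_k\omega_k$, and the sign $s_k$ is a function of $\omega_{>k}$. Under $\nu^{\otimes d}$ the variables $s_k\omega_k$ are independent standard normals, so $S\sim N(0,\|t\|^2)$. The Neyman–Pearson lemma gives

$$
\mathbb P\{\omega'\in E\}\le\Phi\big(\Phi^{-1}(\widehat{\mathrm{PD}})+\|t\|\big).
$$

Combining this with (5), and repeating for the complementary event, proves (4). ∎

Taking $\nu_k^\pm=\nu$ in (3) shows that the portfolio error is at most the sum of the mean one-step Kolmogorov errors on true histories. So even explosive dynamics cause no exponential growth.

Inequality (4) concerns the distance to default, $-\Phi^{-1}(\mathrm{PD})$. For a generator without quantile crossing, whose one-step distribution function is $\hat F_k$, its hypothesis reads $|\Phi^{-1}(F_k)-\Phi^{-1}(\hat F_k)|\le t_k$. In other words, each true conditional law lies between two Wang (2000) transforms of the generated one. Equality holds in (4) for independent $Y_k\sim N(t_k,1)$ and $\hat Y_k\sim N(0,1)$, with $\mathbf r=t$.

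**Remark 1.** The Gaussian calculation above is the one behind composition in Gaussian differential privacy (Dong et al., 2022). Auxiliary shifted processes are also used by Altschuler and Chewi (2023). For monotone Boolean functions, a related fact is that the total influence is at most $\sqrt d$ (O'Donnell, 2014). The point added here is that affinity makes the required signs adapted in reverse time, so that a stochastic ordering of each step suffices.

### 4.2 Propagation of mean-square errors

From now on $\nu$ has density $T'$. Define $Q_k(\omega\mid h)=F_k^{-1}(T(\omega)\mid h)$ for $0<\omega<1$. Set it to $-\infty$ for $\omega\le0$ and to $+\infty$ for $\omega\ge1$.

A measurable function $\eta_k(h)\in[0,1]$ is a *level error* for step $k$ if

$$
Q_k(\omega-\eta_k(h)\mid h)\le\hat Q_k(\omega\mid h)\le Q_k(\omega+\eta_k(h)\mid h)\tag{6}
$$

for all $\omega\in(0,1)$ outside a set $\mathcal B_k(h)$ of Lebesgue measure at most $\eta_k(h)^2$. We require this for $\mathbb P^*$-almost every history, and put

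$$
\bar\eta^2=\frac1d\sum_{k=1}^d\mathbb E^*\eta_k(H_k)^2.
$$

**Lemma 1.** *For $|t|\le1$, let $\nu^t$ be the law of $\omega+t$ modulo $1$, where $\omega\sim\nu$. Then $\mathrm{KL}(\nu^t\|\nu)\le Ct^2\log(2/|t|)$ and $\nu\{\omega+t\notin(0,1)\}\le Ct^2$.*

*Proof.* The last probability equals $T(|t|)$. For the divergence, use the $L^2$ expansion $-\log|2\sin\pi\omega|=\sum_{j\ge1}\cos(2\pi j\omega)/j$. Under $\nu$, the function $\cos2\pi j\omega$ has mean $-1/(4j^2-1)$ and $\sin2\pi j\omega$ has mean zero. Therefore

$$
\mathrm{KL}(\nu^t\|\nu)=\mathbb E_\nu\log\frac{|\sin\pi\omega|}{|\sin\pi(\omega+t)|}=\sum_{j\ge1}\frac{1-\cos2\pi jt}{j(4j^2-1)}\le C\sum_{j\ge1}\frac{\min\{j^2t^2,1\}}{j^3}.
$$

The last sum is at most $Ct^2\log(2/|t|)$. ∎

**Theorem 3.** *Let sales have any conditional law.*

*(a) If the generator is affine, then $\Delta\le C\,d^{3/4}\,\bar\eta\sqrt{\log(2/\bar\eta)}$.*

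*(b) If the generator is monotone, or if it is affine and the $\eta_k$ are constants, then $\Delta\le C\,d^{1/2}\,\bar\eta\sqrt{\log(2/\bar\eta)}$.*

*Proof.* *Affine generators.* Apply Theorem 2 with $\nu_k^\pm=\nu^{\pm t_k}$ for constants $t_k\in[0,1]$. Fix $k$ and a history, drop them from the notation, and let $s=(\eta-t)^+$.

If $\omega>t$ and $\omega-t\notin\mathcal B$, then (6) gives $\hat Q(\omega-t)\le Q(\omega+s)$. These two conditions fail with probability at most $C(t^2+\eta^2)$. Since $Q$ is nondecreasing and $\nu$ has density at most $\pi/2$, we also have

$$
\nu\{Q(\omega)\le y<Q(\omega+s)\}\le\pi s/2.
$$

This proves the right inequality in (2) with

$$
\delta_k=C\{t_k^2+\eta_k^2+(\eta_k-t_k)^+\}.
$$

The left inequality is symmetric. Integrating (3) over $\mu^*$ and using Lemma 1, we obtain

$$
\Delta\le C\Big(\sum_kt_k^2\log\frac2{t_k}\Big)^{1/2}+C\sum_k\mathbb E^*\{t_k^2+\eta_k^2+(\eta_k-t_k)^+\}.\tag{7}
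$$

For (a), we may assume $d^{3/4}\bar\eta\le1$. Take $t_k=t=d^{1/4}\bar\eta$ and use $(\eta-t)^+\le\eta^2/t$. The second sum in (7) is then at most $2dt^2+d\bar\eta^2/t\le3d^{3/4}\bar\eta$, and (a) follows. (If $\bar\eta=0$, then (7) with $t=0$ gives $\Delta=0$.)

For constant level errors, assume $d\bar\eta^2\le1$, take $t_k=\eta_k$, and use the concavity of $u\log(4/u)$.

*Monotone generators.* Fix $\mathbf x$ and represent the true sales as $Y_k=Q_k(\omega_k\mid H_k)$. Put $\omega_k'=\omega_k-\eta_k(H_k)$ modulo $1$. Given $\omega_{<k}$, this variable has law $\nu^{-\eta_k(H_k)}$. By the chain rule, convexity of relative entropy and Lemma 1,

$$
\mathrm{KL}\big(\mathrm{law}(\omega')\,\|\,\nu^{\otimes d}\big)\le C\sum_k\mathbb E\big[\eta_k^2\log(2/\eta_k)\mid\mathbf x\big].
$$

Outside an event of probability at most $C\sum_k\mathbb E[\eta_k^2\mid\mathbf x]$, no shift wraps around and no $\omega_k'$ lies in $\mathcal B_k(H_k)$. Then (6) gives $\hat Q_k(\omega_k'\mid H_k)\le Y_k$ for every $k$. By monotonicity and induction, the generator driven by $\omega'$ satisfies $\hat{\mathbf Y}\le\mathbf Y$ coordinatewise.

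Pinsker's inequality now bounds $\mathrm{PD}-\widehat{\mathrm{PD}}$ for all $\mathbf r\ge0$ and $l$. The opposite shift bounds $\widehat{\mathrm{PD}}-\mathrm{PD}$. Average over $\mathbf x$ and apply Jensen's inequality, again assuming $d\bar\eta^2\le1$. ∎

**Remark 2.** Some structure on the generator is needed. Let $Y_1$ be uniform and $Y_2=0$. Let the generator round $Y_1$ to a fine grid, and output $\hat Y_2=1$ exactly when its input lies on that grid. Both level errors are arbitrarily small on true histories, yet $\Delta=1$.

### 4.3 The one-step error and the choice of grid

**Proposition 1.** *Under Assumptions 1 and 2, with probability at least $1-d/n^2$, the generator of Algorithm 1 has level errors satisfying*

$$
\mathbb E^*\eta_k(H_k)^2\le C\,\frac{\kappa p\log^7n}{n}\qquad\text{for all }k.
$$

*Under Assumption 3, the same holds for the constrained algorithm.*

The proof is in Appendix A.

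*Proof of Theorem 1(a).* We may assume that $d\le n$ and that the bound in Proposition 1 is at most one, since otherwise the claim is trivial. The exceptional event then contributes at most $1/n$. On its complement, apply Theorem 3 and note that $\eta\sqrt{\log(2/\eta)}$ is increasing on $(0,1]$. ∎

Together with Theorem 1(b), this shows that the exponent $3/4$ in Theorem 3(a) cannot be lowered.

**Remark 3.** For one product, Zhang et al. (2025) recommend an equally spaced grid with $m\asymp\sqrt n$. This choice does not carry over to portfolios. Let the $Y_k$ be independent, equal to $0$ with probability $1/(2m)$ and to $1$ otherwise. Even with exact quantiles at the levels $j/m$, the generator always outputs $1$. With unit revenues and $l=d$, its error is $1-(1-1/(2m))^d$, which is small only if $n\gg d^2$. The arcsine grid has the same order of size but reaches levels of order $1/n$.

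## 5. Lower Bounds

### 5.1 Substitutes: proof of Theorem 1(b)

We build a network in which one unit of demand passes from product to product. In the training data the unit always travels intact. For a new seller it occasionally splits, at a rate that is an average of absolute values of unknown parameters. Such averages are hard to estimate (Lepski et al., 1999; Cai and Low, 2011), and we use the moment-matching method of those papers.

**Lemma 2.** *Let $M$ be a positive multiple of $8$. There are symmetric laws $\pi_0,\pi_1$ on $[-1,1]$, with equal moments up to order $M/2$, such that*

$$
\mathbb E_{\pi_1}|\vartheta|\le C/M,\qquad\mathbb E_{\pi_1}|\vartheta|-\mathbb E_{\pi_0}|\vartheta|\ge c/M.
$$

A proof is given in Appendix B.

**The network.** Let $W=2^w$ be the largest power of two with $W^2\le d$, and let $D=W/2$. Arrange products in $w+D+1\le W$ layers of $W$ nodes, ordered by layer. Any remaining products have zero basis and zero sales.

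Label the nodes of each layer by binary words of length $w$. The two children of $\sigma_1\cdots\sigma_w$ are the nodes $\sigma_2\cdots\sigma_w0$ and $\sigma_2\cdots\sigma_w1$ of the next layer. One unit of demand enters at one fixed node of the first layer. A node $v$ with inflow $I_v$ passes $Y_v$ to its 1-child and the unserved demand $I_v-Y_v$ to its 0-child. Thus $I_v$ is affine in earlier sales. Take $\mathbf x\in\mathbb R^p$ and $\mathbf b_v=I_v\mathbf x$.

Let $J=\lfloor p/2\rfloor$ and $\rho=8/(\kappa J)$. Under $\mu$, the covariate equals each coordinate vector $e_1,\dots,e_{2J}$ with probability $\rho$, and is zero otherwise. This is possible because $\kappa\ge16$. Under $\mu^*$, it is uniform on the midpoints $\mathbf x_j^*=(e_{2j-1}+e_{2j})/2$. Set

$$
\beta_{v,2j-1}(\tau)=\mathbb I\{\tau>\tfrac12\},\qquad\beta_{v,2j}(\tau)=\mathbb I\{\tau>\tfrac12+\theta_{v,j}\},
$$

with any remaining coordinate equal to zero. Here $\theta_{v,j}=0$ except in the $D$ *middle layers* $w+1,\dots,w+D$. Since $0\le Y_v\le I_v$, all inflows are nonnegative and Assumption 1 holds. At $\mathbf x_j^*$, node $v$ sells a share $0$, $\frac12$ or $1$ of its inflow, and the share is $\frac12$ with probability $|\theta_{v,j}|$.

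**The priors.** Put $M=8\lceil\log_2d\rceil$, $\bar n=n\rho$ and

$$
\gamma=c_0\min\Big\{\frac MD,\ \sqrt{\frac{MW}{\bar n}}\Big\}.
$$

The absolute constant $c_0$ is chosen small, and then $d_0$ is chosen large. In particular, $(1+2\gamma)^w\le2$ and $(1-2\gamma)^w\ge\frac12$.

Fix $j$ and drop it from $\theta_{v,j}$. Under prior $s\in\{0,1\}$, the middle-layer variables $\theta_v/\gamma$ are independent with law $\pi_s$. Write $\mathbb E_s$ for the prior mean and $\lambda_s=\mathbb E_s|\theta_v|$. By Lemma 2,

$$
\lambda_1-\lambda_0\ge c\gamma/M,\qquad\lambda_1D\le C\gamma D/M\le Cc_0.\tag{8}
$$

**Step 1: overlap.** At a training covariate $e_{2j-1}$ or $e_{2j}$, the unit follows a single path. It visits a node beyond layer $w$ exactly when its last $w$ moves spell that node's label. This has probability between $1/(2W)$ and $2/W$.

At $\mathbf x_j^*$, let $m_v$ be the probability that $I_v>0$, and let $\Sigma_t$ be the sum of the $m_v$ over layer $t$. A node with positive inflow passes positive flow to a given child with probability at most $\frac12+\gamma$, and to $1+|\theta_v|$ children on average. Each node of layer $t-w$ has exactly one path to a given node of layer $t$. Hence

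$$
\Sigma_{t+1}\le\Sigma_t+\sum_{v\text{ in layer }t}m_v|\theta_v|,\qquad m_v\le\frac{2\Sigma_{t-w}}W\quad(v\text{ in layer }t>w).\tag{9}
$$

Call $\theta$ *admissible* if $\sum_v|\theta_v|\le W/4$. In that case (9) and induction from $\Sigma_1=1$ give $\Sigma_t\le2$ for all $t$, and $m_v\le4/W$ beyond layer $w$. By Markov's inequality and (8), admissibility fails with prior probability at most $4D\lambda_1\le1/20$.

Suppose that the parameters are admissible for every $j$. Let $\mathcal K$ be a convex cone containing $0$ that misses exactly $J'$ of the midpoints. Then it misses at least $J'$ of the vectors $e_i$. Beyond layer $w$,

$$
\mathbb P^*\{Z_v\notin\mathcal K\}\le\frac{J'}J\cdot\frac4W=\kappa\cdot\frac{J'\rho}{2W}\le\kappa\,\mathbb P\{Z_v\notin\mathcal K\}.
$$

In the first $w$ layers, the inflow has the same law at all these covariates, so the ratio of the two probabilities is at most $1/(J\rho)\le\kappa$. Thus Assumption 2 holds.

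**Step 2: the default probabilities differ.** Pledge the last layer at unit revenue and take $l=1$. Let $\Psi(\theta)$ be the default probability at $\mathbf x_j^*$. If $N$ nodes of the last layer have positive inflow, then $\Psi(\theta)=1-\mathbb E\,2^{-N}$.

Average over prior $s$ and write $\lambda=\lambda_s$. The middle-layer shares are then independent. Each equals $\frac12$ with probability $\lambda$ and, by symmetry of the prior, is otherwise a fair choice of $0$ or $1$. Call a share of $\frac12$ at a node with positive inflow a *split*.

The first split occurs in the $t$-th middle layer with probability $\lambda(1-\lambda)^{t-1}$. Until a second split, at most two nodes per layer have positive inflow. So a second split has probability at most $(\lambda D)^2$.

Compare with the process in which all splits after the first are replaced by fair choices. The two halves then follow independent fair walks until they meet, and they stay together afterwards. Let $q_t$ be the probability that they have not met by the last layer. Two independent walks of this kind coincide in a given layer with probability at most $1/W$. Hence $q_t\ge1-D/W=\frac12$. In the modified process $N=2$ with probability $\sum_t\lambda(1-\lambda)^{t-1}q_t$, and otherwise $N=1$. It follows that

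$$
\Big|\mathbb E_s\Psi-\frac12-\frac{\lambda_s}4\sum_{t=1}^Dq_t\Big|\le(\lambda_sD)^2.
$$

By (8), for small $c_0$,

$$
\Gamma:=\mathbb E_1\Psi-\mathbb E_0\Psi\ge\frac{(\lambda_1-\lambda_0)D}8-2(\lambda_1D)^2\ge c\,\frac{\gamma D}M.\tag{10}
$$

Changing one $\theta_v$ changes $\Psi$ by at most $2\gamma m_v$. Since $m_v$ is independent of $\theta_v$, (9) gives $\mathbb E_s\Sigma_t\le(1+\lambda_s)^D\le C$. The Efron–Stein inequality and $m_v^2\le m_v$ yield $\mathrm{Var}_s\Psi\le C\gamma^2D$. By Chebyshev's inequality, under either prior,

$$
\mathbb P\{|\Psi-\mathbb E_s\Psi|\ge\Gamma/4\}\le CM^2/D,\tag{11}
$$

which is small for $d\ge d_0$.

**Step 3: the data do not distinguish the priors.** Fix the parameters of all other indices $j$. Reveal the covariates, and then the sales node by node. The total variation distance between the two laws of the data is at most the sum, over nodes, of the expected distances between the conditional laws.

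At a middle node $v$, only the $n_v$ records with covariate $e_{2j}$ that visit $v$ depend on $\theta_v$. Moreover, $\theta_v$ is independent of everything revealed so far. The sales in these records form a mixture of $n_v$ independent coins with bias $\theta_v$. Its density relative to fair coins has Walsh coefficients $\pm\mathbb E_s(2\theta_v)^i$ at degree $i$. Cauchy–Schwarz, Parseval's identity and Lemma 2 bound the squared conditional distance by

$$
\sum_{i>M/2}\binom{n_v}i(2\gamma)^{2i}\le\sum_{i>M/2}\Big(\frac{4e\,n_v\gamma^2}i\Big)^i.
$$

If $n_v\le n_0:=M/(32e\gamma^2)$, this sum is at most $2^{-M}$, so the distance is at most $d^{-4}$.

Given $\theta$, the count $n_v$ is binomial with mean at most $2\bar n/W$. For small $c_0$ we have $n_0\ge\max\{12\bar n/W,\ D^2/M\}$. Chernoff's bound then gives $\mathbb P\{n_v>n_0\}\le2^{-n_0}\le d^{-4}$. Summing over nodes, the total variation distance is at most $2d^{-3}$.

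**Step 4: conclusion.** Choose $s$ by a fair coin. Comparing any estimate $\hat\Psi$ with $(\mathbb E_0\Psi+\mathbb E_1\Psi)/2$ gives a test for $s$. By Step 3 and (11), the event $|\hat\Psi-\Psi|\ge\Gamma/4$ has probability at least $2/5$. Conditioning each prior on admissibility lowers this probability by at most $1/20$, so $\mathbb E|\hat\Psi-\Psi|\ge\Gamma/12$.

Use this conditioned mixture independently for every $j$, and average over $j$. The resulting prior is supported on models satisfying Assumptions 1 and 2, and under it $\mathbb E\Delta\ge\Gamma/12$. Finally, $D\asymp W\asymp\sqrt d$ and $\bar n\asymp n/(\kappa p)$, so (10) gives

$$
\Gamma\ge c\min\Big\{1,\ D\sqrt{\frac W{M\bar n}}\Big\}\ge c\min\Big\{1,\ d^{3/4}\sqrt{\frac{\kappa p}{n\log d}}\Big\}.\qquad∎
$$

The proof uses a single portfolio and a single loan level, both known in advance.

### 5.2 Complements: proof of Theorem 1(c)

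Independent products suffice. Let $\mathbf b_k=\mathbf x$. Under $\mu$, let $\mathbf x$ equal each of $e_1,\dots,e_p$ with probability $1/(\kappa p)$, and zero otherwise. Let $\mu^*$ be uniform on these $p$ vectors. Take

$$
\beta_{k,j}(\tau)=\mathbb I\{\tau>\tfrac12\pm\gamma\},\qquad\gamma=c_0\min\{d^{-1/2},\sqrt{\kappa p/n}\},
$$

with an unknown sign for each $k$ and $j$. Assumptions 1–3 hold.

Fix $j$. By the Varshamov–Gilbert bound, there are $e^{cd}$ sign vectors with pairwise Hamming distances at least $d/4$. For any two of them, there are $d'=\lceil d/8\rceil$ products on which one is all plus and the other all minus. The total sales of these products are binomial with success probabilities $\frac12\mp\gamma$.

Let $i=\lceil d'/2\rceil$. The derivative in $u$ of $\mathbb P\{\mathrm{Bin}(d',u)\ge i\}$ is $d'\,\mathbb P\{\mathrm{Bin}(d'-1,u)=i-1\}$, which is at least $c\sqrt d$ for $|u-\frac12|\le\gamma$. So the two families of default probabilities differ by at least $c\gamma\sqrt d$ in supremum norm.

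The relative entropy between the corresponding data sets is at most $Cnd\gamma^2/(\kappa p)\le Cc_0^2d$. For small $c_0$ and $d\ge d_0$, Fano's inequality (Tsybakov, 2009, Chapter 2) gives Bayes error at least $c\gamma\sqrt d$ at $e_j$ under the uniform prior on these vectors. Use independent priors for the different $j$ and average. ∎

## 6. Conclusion

Errors in an affine sequential quantile generator accumulate sublinearly in the number of products, without any stability condition. In the linear quantile model with overlap, the worst-case minimax error grows as $d^{1/2}$ for complements and as $d^{3/4}$ when substitutes are allowed, up to logarithms.

Three limitations should be kept in mind. First, Theorem 1(a) concerns a counting estimator in a correctly specified model. We give no efficient algorithm for it, and we do not prove Proposition 1 for pinball-loss regression. Second, the lower bound with exponent $3/4$ uses new covariate values and interactions between covariates and earlier sales. When $\mu^*=\mu$, our results place the exponent between $1/2$ and $3/4$; whether it can be lowered there, or for jointly affine bases, remains open. Third, the logarithmic factors have not been optimized.

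## Appendix A. Proof of Proposition 1

Fix a product and drop its index. It suffices to prove the bound with probability at least $1-n^{-2}$. Probabilities involving $Z$ refer to a fresh observation, with the training data held fixed.

**Step 1: uniform concentration.** Let $\mathcal S$ consist of the intersections of at most four sets, each of the form $\{g(z)\le g'(z)\}$ or $\{\tilde y\le g(z)\}$ or the complement of one of these, with $g,g'\in\mathcal G\cup\{\pm\infty\}$. We count the traces of $\mathcal S$ on $2n$ points.

Given a flag function $A$, sort the points by decreasing $A$. Greedily select those that are outside the span of the points already selected. This gives a list $z^1,\dots,z^s$ with $s\le p$; put $z^0=0$. For any of the $2n$ points $z$, let $i$ be the least index with $z\in\mathrm{span}(z^0,\dots,z^i)$. Then $A(z)\ge A(z^i)$, because the superlevel sets are subspaces. Also $A(z)\le A(z^i)$, because $z^i$ was selected no later than $z$ was reached; if $i=0$, then $z=z^0$. So, on these points, $A$ is determined by one of at most $(2n+1)^p$ lists and by $p+1$ real values.

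Once the lists are fixed, membership in a set of $\mathcal S$ is determined by the signs of $O(n)$ polynomials of degree at most two in $O(p)$ variables. By Warren's bound, $N$ such polynomials in $q$ variables have at most $(CN)^q$ sign vectors (Goldberg and Jerrum, 1995). The number of traces is therefore at most $\Pi=n^{Cp}$.

The relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) state that each of $(\mathbb P-\mathbb P_n)/\sqrt{\mathbb P}$ and $(\mathbb P_n-\mathbb P)/\sqrt{\mathbb P_n}$ is uniformly at most $2\sqrt{\log(4\Pi/\delta)/n}$, with probability at least $1-\delta$. Thus, for large $C_0$, with probability at least $1-n^{-2}$,

$$
\big|\sqrt{\mathbb P_n(S)}-\sqrt{\mathbb P(S)}\big|\le\epsilon\qquad\text{for all }S\in\mathcal S.\tag{12}
$$

We work on this event.

**Step 2: the true quantiles are feasible.** Let $F_z$ be the distribution function of $Y$ given $Z=z$. The conditional distribution function of $\tilde Y$ is

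$$
G_z(y,v)=F_z(y-)+v\{F_z(y)-F_z(y-)\}.
$$

For $\tau\in(0,1)$, define

$$
A(z)=\sup\{s\in[0,\tau]:\ \boldsymbol\beta(u)^\top z=\boldsymbol\beta(\tau)^\top z\text{ for all }u\in(\tau-s,\tau]\}.
$$

Define $B(z)$ in the same way with the intervals $[\tau,\tau+s)$, $s\le1-\tau$. Both are flag functions. Let $g_\tau\in\mathcal G$ be built from $\boldsymbol\beta(\tau)$, $A$ and $B$.

At $y=\boldsymbol\beta(\tau)^\top z$ we have $F_z(y-)=\tau-A(z)$ and $F_z(y)=\tau+B(z)$. Hence $G_z(g_\tau(z))=\tau$ for almost every $z$, simultaneously for all $\tau$. Put $g_\tau=-\infty$ for $\tau\le0$ and $g_\tau=+\infty$ for $\tau\ge1$.

The functions $g_{\tau_j}$ are ordered, and the band between $g_{\tau_i}$ and $g_{\tau_j}$ has conditional probability $\tau_j-\tau_i$. By (12) they satisfy (1). Under Assumption 3 they also satisfy the additional constraint. So the algorithm finds a solution.

Put $s_j(z)=G_z(\hat g_j(z))$, with $s_0=0$ and $s_m=1$. By (1) and (12), for all $i<j$ and $R\in\mathcal R$,

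$$
\Big|\sqrt{\mathbb E\big[\mathbb I\{Z\in R\}(s_j-s_i)^+\big]}-\sqrt{(\tau_j-\tau_i)\,\mathbb P\{Z\in R\}}\Big|\le4\epsilon.\tag{13}
$$

The fitted functions are ordered on the sample. So (12) also gives

$$
\mathbb P\{\hat{\boldsymbol\beta}_i^\top Z>\hat{\boldsymbol\beta}_j^\top Z\}\le\epsilon^2\qquad(0<i<j<m).\tag{14}
$$

**Step 3: one band.** Let $i<j$, $w=\tau_j-\tau_i$, $0<\zeta\le w$ and $\rho\ge1$. We claim that

$$
\mathbb P\{|s_i-\tau_i|\le\rho\zeta,\ |s_j-s_i-w|\ge\zeta\}\le C\rho\,\epsilon^2w/\zeta^2.\tag{15}
$$

Suppose first that $s_j-s_i\ge w+\zeta$ at $z$. Choose a multiple $a$ of $\zeta/4$ with $s_i<a\le s_i+\zeta/4$, and put $b=a+w+\zeta/2$. Then $b<s_j$. Since $G_z$ is nondecreasing, $z$ lies in the region

$$
R=\{\hat g_i\le g_a,\ g_b\le\hat g_j\}.
$$

Throughout this region, $s_j-s_i\ge w+\zeta/2$.

Suppose instead that $s_j-s_i\le w-\zeta$. Choose a multiple $a$ of $\zeta/4$ with $a<s_i\le a+\zeta/4$, and put $b=a+w-\zeta/2$. Then $b>s_j$, and $z$ lies in

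$$
R=\{g_a\le\hat g_i,\ \hat g_j\le g_b\}.
$$

Throughout this region, $(s_j-s_i)^+\le w-\zeta/2$.

We have $|\sqrt{w\pm\zeta/2}-\sqrt w|\ge\zeta/(5\sqrt w)$. So (13) gives $\mathbb P\{Z\in R\}\le400\epsilon^2w/\zeta^2$ in both cases. Only $O(\rho)$ values of $a$ occur, and (15) follows. The mirror argument gives (15) with $|s_j-\tau_j|$ in place of $|s_i-\tau_i|$.

**Step 4: all levels of a coarse grid.** Fix $1\le\ell\le L$ and put $t=2^{-\ell}$. For a multiple $\omega$ of $t$, write $s(\omega)=s_{m\omega}$. Call an interior point $\omega$ *violated* if

$$
|s(\omega)-T(\omega)|\ge t\min\{\omega,1-\omega\}.
$$

Since $T'(\xi)\ge\pi\min\{\xi,1-\xi\}$, each cell of length $t$ adjacent to $\omega$ has $\nu$-mass at least $t\min\{\omega,1-\omega\}$.

Suppose that some point of $(0,\frac12]$ is violated, and let $\omega$ be the smallest. Let $u\in\{t,2t,4t,\dots,\frac12\}$ satisfy $u\le\omega<2u$. The binary expansion of $\omega$ divides $[0,\omega]$ into at most $\ell$ dyadic intervals of length at least $t$. Each has its right endpoint in $[u,\frac12]$, and hence has $\nu$-mass at least $tu$.

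On one of these intervals, the increment of $s-T$ is at least $\zeta=tu/\ell$ in absolute value. Its left endpoint is not violated, so $|s-T|\le2\ell\zeta$ there. Thus (15) applies with $\rho=2\ell$.

The dyadic subintervals of $[0,2u]$ of length at least $t$ have total $\nu$-mass at most $(\ell+1)T(2u)\le C\ell u^2$. Summing (15) over those of mass at least $\zeta$ gives

$$
C\ell\,\epsilon^2\cdot\ell u^2/\zeta^2=C\ell^4\epsilon^2/t^2.
$$

There are $\ell$ values of $u$, and the interval $[\frac12,1)$ is treated symmetrically. So some point is violated with probability at most $CL^54^\ell\epsilon^2$.

If no point is violated, then $T(\omega-t)<s(\omega)<T(\omega+t)$ at every interior coarse point. Consequently $z$ belongs to the closed convex cone $\mathcal K_\ell$ defined by the inequalities

$$
\boldsymbol\beta(T(\omega-t))^\top z\le\hat{\boldsymbol\beta}_{m\omega}^\top z\le\boldsymbol\beta(T(\omega+t))^\top z,
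$$

where an inequality is omitted if its level is $0$ or $1$. By Assumption 2,

$$
\mathbb P^*\{Z\notin\mathcal K_\ell\}\le C\kappa L^54^\ell\epsilon^2.
$$

Put $\mathcal K_0=\mathbb R^p$, and let $\ell(z)$ be the largest $\ell\le L$ with $z\in\mathcal K_\ell$. Then

$$
\mathbb E^*4^{-\ell(Z)}\le4^{-L}+\sum_{\ell<L}4^{-\ell}\,\mathbb P^*\{Z\notin\mathcal K_{\ell+1}\}\le C\kappa L^6\epsilon^2.\tag{16}
$$

**Step 5: quantile crossing.** For $\omega\in(0,1)$, the value $\hat Q(\omega)$ is a convex combination of at most two fitted quantiles, whose indices $j$ satisfy $|j/m-\omega|\le1/m$. For each such $j$ and each $1\le\ell\le L$, let $j^-\le j\le j^+$ be the nearest multiples of $m2^{-\ell}$. Say that $\omega$ is *crossed* at $z$ if any of the inequalities

$$
\hat{\boldsymbol\beta}_{j^-}^\top z\le\hat{\boldsymbol\beta}_j^\top z\le\hat{\boldsymbol\beta}_{j^+}^\top z
$$

fails, ignoring those with $j^-=0$ or $j^+=m$. There are at most $4L$ inequalities, and each defines a closed convex cone. By (14), Assumption 2 and Fubini's theorem, the Lebesgue measure $\Lambda(z)$ of the crossed set satisfies $\mathbb E^*\Lambda(Z)\le4\kappa L\epsilon^2$.

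Let $\omega$ be uncrossed and put $t=2^{-\ell(z)}$. If $j^+<m$, then

$$
\hat{\boldsymbol\beta}_j^\top z\le\hat{\boldsymbol\beta}_{j^+}^\top z\le Q(j^+/m+t)\le Q(\omega+3t).
$$

If $j^+=m$ or $\ell(z)=0$, then $Q(\omega+3t)=+\infty$. The lower bound is symmetric. Hence

$$
Q(\omega-3t)\le\hat Q(\omega)\le Q(\omega+3t).
$$

It follows that $\eta=\min\{1,\ 3\cdot2^{-\ell(Z)}+\sqrt{\Lambda(Z)}\}$ is a level error. By (16),

$$
\mathbb E^*\eta^2\le C\kappa L^6\epsilon^2\le C\kappa p\log^7n/n.\qquad∎
$$

## Appendix B. Proof of Lemma 2

Write $M=8r$. For $0\le i<M$, let $\vartheta_i=\sin(\pi i/M)$, and let

$$
\phi_i=\Big(\frac{\sin(\pi ri/M)}{r\sin(\pi i/M)}\Big)^4,\qquad\phi_0=1.
$$

This is the square of a normalized Fejér kernel. Therefore $\phi_i=\sum_{a=0}^{2r-2}c_a\cos(2\pi ai/M)$, with $c_a\ge0$ and $\sum_ac_a=1$.

For $0\le k\le2r$, the product $\phi_i\vartheta_i^{2k}$ is a trigonometric polynomial in $2\pi i/M$ of degree less than $M/2$. Hence

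$$
\sum_i(-1)^i\phi_i\vartheta_i^{2k}=0.
$$

In particular, the even and odd indices carry the same total weight $\Omega\ge1$. Let $\pi_0$ put mass $\phi_i/(2\Omega)$ on each of $\pm\vartheta_i$ for even $i$, and let $\pi_1$ do the same for odd $i$. Their moments agree up to order $4r=M/2$.

For $i'=\min\{i,M-i\}\ge1$, we have $\phi_i\le(4/i')^4$ and $\vartheta_i\le\pi i'/M$. This gives $\Omega\le C$ and $\mathbb E_{\pi_1}|\vartheta|\le C/M$.

Finally, summing geometric series shows that, for $0<k<M$,

$$
\sum_i\vartheta_i\cos\frac{2\pi ki}M=-\frac{\sin(\pi/M)}{\cos(\pi/M)-\cos(2\pi k/M)}\le-\frac1M.
$$

Take $k=a+M/2$ and average with the weights $c_a$. We obtain $\sum_i(-1)^i\phi_i\vartheta_i\le-1/M$, and so

$$
\mathbb E_{\pi_1}|\vartheta|-\mathbb E_{\pi_0}|\vartheta|\ge\frac1{\Omega M}\ge\frac cM.\qquad∎
$$
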